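# SAME TABLE, OPPOSITE BIASES: OUT-OF-FOLD LOSSES DO NOT IDENTIFY THE WINNER'S CURSE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tuning $d$ learners by $k$-fold cross-validation leaves a table of out-of-fold losses. Several methods use this table alone to correct the winner's score for selection, as a cheap substitute for nested cross-validation. We prove that the table lacks the information they need, even for very stable learners. For every $k\ge3$ and every sample size $n$ divisible by $k$, we give two families of threshold classifiers whose tables have *exactly* the same law. Tuning gains nothing in one and at least a constant times $\sqrt{\log d/n}$ in the other, for $\log d$ up to a constant times $n$. We then determine what the table does identify, for fixed $d$ and growing $k$. The vector of score errors is asymptotically normal, and its dependence on the scores is otherwise arbitrary. Two optimality results follow. Every problem with fixed classifiers whose joint loss law has full support has a refitted mirror image, on which any correction loses at least as much mean squared error as it gains on the original. For exchangeable candidates, a valid upper confidence bound must be simultaneous over all of them, however far ahead the winner is. For stable learners the missing information is cheap: the training errors of the outer fits reproduce nested cross-validation.

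## 1 INTRODUCTION

An analyst compares $d$ learning algorithms by cross-validation, keeps the one with the lowest score and refits it on all the data. The winning score was chosen for being low, so it needs a correction. Nested cross-validation supplies one by repeating the search inside every fold. A tempting shortcut repeats only the *selection*, using the out-of-fold losses already computed (Tibshirani & Tibshirani, 2009; Tsamardinos et al., 2018).

**The issue.** For fixed classifiers the shortcut is sound, because the law of the loss table determines their risks. Anonymous (2027) uses this to compute the exact error of a cross-validated choice between two classifiers. That paper extends its pathwise identity to refitted learners, but leaves their error analysis open. We ask whether any calculation on the table can supply it.

**The key observation.** Under refitting an observation is used twice. It contributes its own held-out loss, and it changes the risk of every model trained on it. Selection bias depends on the correlation between these two effects. A learner can react to its training data so that the fold means of its table undergo a reflection. The reflection preserves the law of the table and changes its relation to the true risks.

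**Contributions.**

**(i) Exact non-identification.** Two problems can have the same law of the table while the expected risks of their selected models differ by order $\sqrt{\log d/n}$ (Theorem 1). The result is non-asymptotic and covers five-fold, ten-fold and leave-one-out cross-validation.

**(ii) A complete description.** For stable learners and growing $k$, a central limit theorem for the errors is the only constraint on their joint law with the scores (Theorem 3).

**(iii) Optimality of the simplest reports.** No table correction uniformly improves on the uncorrected score (Corollary 4). No table method avoids the multiplicity penalty (Corollary 5).

**(iv) Practice.** The shortcut already fails at first order for ridge shrinkage, and training errors repair it (Section 5).

## 2 Background and Related Work

**Correcting selection bias.** Varma & Simon (2006) and Cawley & Talbot (2010) document the optimism of the best cross-validated score. Tibshirani & Tibshirani (2009) correct it using fold-wise minima. Tsamardinos et al. (2018) bootstrap the out-of-fold predictions. Guan (2018) proposes corrections without refitting and proves that their bias is $o(n^{-1/2})$ under sample splitting. Anonymous (2027, Proposition 5) studies the *leave-fold-out score*, which scores each fold with the candidate that wins on the other folds' rows. Our lower bounds apply to all of these when they are run on one cross-validation table.

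**Cross-validation and its error bars.** The closest impossibility result is that of Bengio & Grandvalet (2004): the variance of cross-validation has no universally unbiased estimator. Our exact constructions use their three variance components. That variance is a functional of the table's law, whereas we show that selection bias is not. Bayle et al. (2020) prove a central limit theorem under stability, and Theorem 3(a) is a version of it. The two effects of an observation appear in the asymptotic variance of Austern & Zhou (2025). Austin et al. (2024) describe a related leak through the training mean. Gastpar et al. (2023, 2024) and Feldman et al. (2026) study risk estimation from the whole training sample, a different information model from ours.

**Inference after selection.** Conditional, hybrid, locally simultaneous and zoom intervals shorten when one candidate is clearly best (Andrews et al., 2024; Zrnic & Fithian, 2024a,b). Their guarantees concern fixed means. Berk et al. (2013) show that simultaneous inference is the price of allowing an arbitrary selection rule. We show that refitting imposes that price even when the rule is to pick the lowest score.

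## 3 Setting

**Table and target.** An iid sample $S$ of size $n$ is split into folds $F_1,\dots,F_k$ of size $m=n/k$. For a training set $S'$, let $R(S')\in[0,1]^d$ be the vector of risks of the $d$ fitted classifiers. The *table* $T\in\{0,1\}^{n\times d}$ records the loss of each learner at each observation when that observation's fold is left out.

Let $\hat r$ be the vector of column means and $\hat a=\arg\min_a\hat r_a$, with ties broken by index. The *flat score* is $\hat r_{\hat a}$. The target is $R_{\hat a}(S)$, the risk of the refitted winner.

**Table methods.** A *table method* is any function of $T$, the fold assignment and independent randomness. It does not inspect the learners or the features. Our constructions specify losses directly. Each can be realised with a constant label, so that hard predictions equal losses. Access to the labels and the hard out-of-fold predictions therefore changes none of the results.

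## 4 Theoretical Analysis

**Two families of thresholds.** An observation is $Z\sim N(0,I_d)$. Learner $a$ outputs a threshold $t$ and has loss $\mathbf 1\{Z_a>t\}$, so its risk is $\Phi(-t)$. Fix $k\ge3$.

- An *idle* learner ignores its data. At each fit it draws a new $t\sim N(0,\tau^2)$, where $\tau^2=4(k-1)/\{(k-2)^2m\}$.
- A *fitted* learner sets $t$ to $\lambda$ times the training mean of its coordinate, where $\lambda=2(k-1)/(k-2)\in(2,4]$.

Replacing one training point changes a fitted classifier on a set of expected mass $O(1/n)$.

**Theorem 1 (Exact twins).** *Let $k\ge3$ divide $n$ and let $d\ge2$. The idle and fitted families have the same law of $T$. Suppose $x=\sqrt{\log d/n}\le1$, and let $g=\frac12-\mathbb E\hat r_{\hat a}$ be their common apparent gain. There are universal constants $c,C>0$ such that $g\ge cx$ and*

$$\mathbb E_{\rm idle}\,R_{\hat a}(S)=\frac12,\qquad \mathbb E_{\rm fitted}\,R_{\hat a}(S)\le\frac12-\frac4\pi\Big(1-\frac1k\Big)g+Cx^3 .$$

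The apparent gain is entirely selection bias in the idle family. In the fitted family, for $k\ge5$ and small $x$, the real gain exceeds it.

A table method has the same mean in both families. For $x$ below a universal constant, its bias is therefore at least of order $x$ in one of them. When $\log d$ is a small multiple of $n$, this is a constant error.

Nested cross-validation does separate the families. If $k^2\mid n$ and both loops use $k$ folds, its mean is the expected risk in Theorem 1 at sample size $n-m$.

*Proof idea.* Fitting multiplies the fold means of the margins $Z_a-t$ by $k/(k-2)$ and reflects them. The idle learner's random thresholds supply the same extra variance without the reflection (Section S1).

For leave-one-out, the common law is that of independent fair bits, so the idle learners can be replaced by fixed classifiers. Fixed classifiers have exact twins at every other fold count too.

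**Proposition 2 (Twins of fixed classifiers).** *Let $k\ge2$. In one family, draw each threshold once from $N(0,4k(k-1)/n)$ and use it in every fit. In the other, use the fitted learners with $\lambda=-2(k-1)$. The tables have exactly the same law. For fixed $k$ and $d\ge2$, the ratio of the flat score's bias in the second family to its bias in the first tends to $1+4(k-1)/\pi$ as $n\to\infty$.*

At $k=10$, a correction that is unbiased for the first family removes about 8% of the bias in the second.

**Stable families.** We now describe everything that can lie behind a table. Fix $d$, and let $k=k_n\to\infty$ at any rate, with $k\mid n$. Let $p$ be a law with full support on $\Omega=\{0,1\}^d$, with mean $r$ and covariance $\Sigma$.

Each observation $Z$ carries an independent uniform coin $U$, used only for prediction. Write $\ell(S',z,u)\in\Omega$ for the loss vector. The learners are symmetric in their training points. They and the law of $Z$ may depend on $n$. The family is *stable with limit $p$* if the following hold for training sizes $n-m$ and $n$.

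- **(S1)** For every $z$, replacing one training point changes $\ell(S',z,U)$ with probability at most $\beta_n=o(n^{-1/2})$.
- **(S2)** Some loss vector $\ell_*(Z,U)$, which has law $p$ and does not depend on the training set, equals $\ell(S',Z,U)$ at a fresh observation with probability tending to one.
- **(S3)** $\mathbb E|R(S)-R(S\setminus F_1)|^2=o(1/n)$.

Condition (S1) is a form of uniform stability (Bousquet & Elisseeff, 2002). Write $E_n=\sqrt n\{\hat r-R(S)\}$ for the vector of errors.

**Reference tables.** Let $H=\{h\in\mathbb R^\Omega:\sum_\omega h_\omega=0\}$ and $Mh=\sum_\omega h_\omega\,\omega$. Draw $h$ from a compactly supported law $\Pi$ on $H$, and let $T^*$ have iid rows from $p+h/\sqrt n$. This is the table of fixed classifiers with risks $r+Mh/\sqrt n$. Its scaled scores $X_n=\sqrt n\{\hat r(T^*)-r\}$ converge in law to $X=Mh+N(0,\Sigma)$.

A Markov kernel $K$ on $\mathbb R^d$ is *admissible* if it is weakly continuous almost everywhere and a draw from $K(X,\cdot)$ has law $N(0,\Sigma)$.

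**Theorem 3 (What the table identifies).**

*(a) For every stable family with limit $p$, $E_n\Rightarrow N(0,\Sigma)$, and $|E_n|^2$ is uniformly integrable.*

*(b) Fix any $p$, any $\Pi$, any admissible $K$ and any sequence $C_n\to\infty$. Given $T^*$, draw $A_n^*\sim K(X_n,\cdot)$. There is a stable family with limit $p$ and $\beta_n\le C_n/n$, and a coupling under which*

$$\mathbb P(T\ne T^*)\to0,\qquad E_n-A_n^*\to0\ \text{ in probability}.$$

Admissible kernels give a weakly dense set of all couplings of $X$ with $N(0,\Sigma)$: average any kernel over small cubes under the law of $X$. So the normal marginal in (a) is the only restriction on how errors relate to scores.

*Proof idea.* The learners measure the sampling noise in their training losses. They then shift their own risks by a chosen function of that noise, using a small fraction of their predictions. The table shows only the sum of the noise and the shift (Section S3).

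**Corollary 4 (Every correction has a mirror problem).** *Take fixed classifiers with loss law $p+h/\sqrt n$. There is a stable family, their mirror, with the following property. For any table estimate $\hat r_{\hat a}+b_n/\sqrt n$, let $\Delta_{\rm fixed}$ and $\Delta_{\rm mirror}$ be $n$ times its excess mean squared error over the flat score in the two problems. Then, for every $L>0$,*

$$\liminf_{n\to\infty}\big\{\Delta_{\rm fixed}+\Delta_{\rm mirror}-2\,\mathbb E_{\rm fixed}\min(b_n^2,L)\big\}\ge0 .$$

The flat score has asymptotically the same mean squared error in both problems. It is thus minimax on every such pair, and any correction that does not vanish is strictly worse. Anonymous (2027) recommends the uncorrected score for two fixed classifiers on empirical grounds. Corollary 4 gives a minimax reason for that choice among table methods, with any number of refitted learners.

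**Corollary 5 (Multiplicity cannot be avoided).** *Suppose $p$ and $\Pi$ are invariant under permutations of the candidates. There is a stable family such that, for every table method $w_n$,*

$$\mathbb P\big\{R_{\hat a}(S)\le\hat r_{\hat a}+w_n(T)/\sqrt n\big\}=\mathbb P\big\{\max_aA_a\le w_n(T^*)\big\}+o(1),$$

*where $A\sim N(0,\Sigma)$ is independent of $w_n(T^*)$.*

A bound that is valid for all stable families must therefore cover all $d$ errors at once. Conversely, Theorem 3(a) shows that the $1-\alpha$ quantile of $\max_aA_a$ gives asymptotic coverage at least $1-\alpha$.

The law $\Pi$ may put a randomly chosen candidate ahead by any number of standard errors. Consider a 95% bound that approaches the unadjusted one as the lead grows. With 20 independent candidates, its coverage comes arbitrarily close to $0.95^{20}\approx0.36$.

## 5 Ordinary Learners and a Repair

**A worked example.** Let observations be $N(\mathbf 1,I_d)$ with $d\ge2$, and use squared Euclidean loss. Learner $a$ predicts coordinate $a$ by a ridge estimate, $\rho$ times its training mean, with $0<\rho<1$. Consider two searches.

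- In the first, the other coordinates are predicted by zero. Put $\kappa=1-\rho$.
- In the second, they are predicted by their training means. Put $\kappa=-\rho$.

The flat score is optimistic by order $n^{-1/2}$ in both. Let $q=1+\kappa(k-2)/(k-1)$. As $n\to\infty$ with $k$ fixed, the bias of the leave-fold-out score divided by that of the flat score tends to

$$\kappa\left\{\frac{\sqrt k\,(1+q)}{\sqrt{(k-1)q^2+\kappa^2}}-1\right\}.\tag{1}$$

For nested cross-validation the ratio tends to $\kappa\{\sqrt{k/(k-1)}-1\}$ (Section S5). As $k$ grows, the nested ratio vanishes, while (1) tends to $\kappa/(1+\kappa)$.

Table 1: Limiting bias relative to the flat score at $k=10$, from the formulas above. Negative entries are pessimistic.

| search | flat | leave-fold-out | nested |
|---|---|---|---|
| first, $\rho=1/2$ | 1 | 0.39 | 0.03 |
| second, $\rho=3/4$ | 1 | −1.78 | −0.04 |

**What to record.** The table omits each model's losses on its own training data. For stable families these losses are enough.

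**Proposition 6.** *For a stable family, let $\tilde r$ be the vector of training errors of the full-sample fits. Then $\sqrt n(\tilde r-\hat r)\to0$ in probability.*

Iyengar et al. (2024) study this comparison for smooth losses. Now take a fixed number of outer folds, and suppose the family is stable at the outer training size. Suppose also that $\sqrt n$ times the gap between the two best inner scores is bounded away from zero in probability. By Proposition 6, selecting by training error in each outer fold gives exactly the nested score with probability tending to one. This needs one fit per learner and outer fold, and no inner loop.

## 6 Limitations and Conclusion

The lower bounds are worst-case statements and do not say how large the effect is on common benchmarks. Theorem 3 is asymptotic, with $d$ fixed and $k$ growing, and its learners are built for the purpose. Theorem 1 allows fixed $k$ and exponentially many simple learners, but treats one pair of problems. Repeated cross-validation evaluates several fits at the same point and is not covered. Proposition 6 does not apply to learners that overfit appreciably.

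**Conclusion.** For fixed classifiers, the law of the loss table determines the winner's curse. For refitted learners it determines neither its size nor its sign. With the table alone, the flat score cannot be uniformly improved and a simultaneous bound cannot in general be shortened. Doing better requires further assumptions or further evaluations of the learners.

## S1 PROOFS OF THEOREM 1 AND PROPOSITION 2

**Equality of laws.** Columns are independent in every threshold family, so fix one. Let $u_l$ be the mean of the $Z_i$ in fold $l$, and let $\bar u$ be the overall mean. Let $t_l$ be the threshold used on fold $l$, and define the margins $V_i=Z_i-t_l$ for $i\in F_l$.

The within-fold residuals of $V$ equal those of $Z$. They are independent of all the $u_l$ and $t_l$. It is therefore enough to compare the laws of $(u_l-t_l)_{l\le k}$.

For the idle learner these variables are iid centred normals with variance

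$$\frac1m+\tau^2=\frac{k^2}{(k-2)^2m}.$$

For the fitted learner,

$$u_l-t_l=u_l-\frac2{k-2}(k\bar u-u_l)=\frac k{k-2}(u_l-2\bar u).$$

The map $u\mapsto u-2\bar u\mathbf 1$ is orthogonal, so the laws agree. Thus the whole array $V$ has the same law in both families, and so does $T=\mathbf 1\{V>0\}$.

**The apparent gain.** Work in the idle family. Put $\sigma_{ia}=\operatorname{sign}V_{ia}$ and $\epsilon_{ia}=\operatorname{sign}Z_{ia}$. Column means are marked by bars, so $\mathbb E\bar\sigma_{\hat a}=-2g$. By symmetry,

$$\mathbb E[\sigma_{ia}\mid\epsilon]=\epsilon_{ia}\,\mathbb P(|t|<|Z_{ia}|).$$

This probability is bounded below because $\tau^2\le8$. Jensen's inequality gives

$$2g=\mathbb E\max_a(-\bar\sigma_a)\ge c_1\mathbb E\max_a(-\bar\epsilon_a)\ge c_2x.$$

The last step is the standard lower bound for the maximum of $d$ independent Rademacher means, valid for $2\le d\le e^n$.

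**The winner's margins.** We claim that

$$\mathbb E\bar V_{\hat a}\le\sqrt{2/\pi}\;\mathbb E\bar\sigma_{\hat a}.\tag{2}$$

This concerns only the law of $V$, so we may stay in the idle family, where folds are independent.

Fix a column $a$ and a fold $l$. Put $J=\sum_{i\in F_l}\sigma_{ia}$ and $y=-t_l$. Let $\mu(y)=y+\phi(y)/\Phi(y)$, the mean of $N(y,1)$ conditioned to be positive. The function $\mu$ is increasing, since its derivative is a variance. It is convex, since the normal hazard function is convex (Sampford, 1953). We have

$$\mathbb E\Big[\sum_{i\in F_l}V_{ia}\,\Big|\,J,y\Big]=J\,\frac{\mu(y)+\mu(-y)}2+m\,\frac{\mu(y)-\mu(-y)}2 .$$

Suppose $J>0$. The first term is at least $J\mu(0)=J\sqrt{2/\pi}$. For $y>0$, the ratio of the conditional densities at $y$ and $-y$ is $\{\Phi(y)/\Phi(-y)\}^J\ge1$. Hence the second term has non-negative mean given $J$.

It follows that

$$f(J)=\mathbb E\Big[\sum_{i\in F_l}V_{ia}\,\Big|\,J\Big]-J\sqrt{2/\pi}$$

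is non-negative for $J>0$. It is also odd, and $J$ has a symmetric law.

The event $\{\hat a=a\}$ depends on this block of margins only through $J$, and its conditional probability is nonincreasing in $J$. Pairing $J$ with $-J$ gives $\mathbb E[f(J)\mathbf 1\{\hat a=a\}]\le0$. Summing over $l$ and $a$ proves (2).

**The risks.** The idle winner draws a new symmetric threshold when refitted, so its expected risk is $1/2$.

For a fitted learner, $\bar V=-k\bar u/(k-2)$ and the full-sample threshold is $\lambda\bar u$. Its risk is therefore $\Phi\{2(1-1/k)\bar V\}$. Use the inequality $\Phi(v)\le\frac12+v/\sqrt{2\pi}+|v|^3$. Each $\bar V_a$ is centred normal with variance at most $9/n$, so $\mathbb E\max_a|\bar V_a|^3=O(x^3)$. By (2),

$$\mathbb E R_{\hat a}(S)\le\frac12-\frac{2(1-1/k)}{\sqrt{2\pi}}\sqrt{\frac2\pi}\;2g+Cx^3 .$$

This proves Theorem 1. □

**Proposition 2.** The fold means of the margins in the two families are

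$$(\bar u-t)+(u_l-\bar u)\qquad\text{and}\qquad(2k-1)\bar u-(u_l-\bar u).$$

Each first term is $N(0,(2k-1)^2/n)$ and is independent of the contrasts $(u_l-\bar u)_l$, whose law is symmetric. So the tables have the same law.

Now let $n\to\infty$ with $k$ fixed. Condition on a fold's threshold. Replacing $\mathbf 1\{Z_i>t_l\}-\Phi(-t_l)$ by $\mathbf 1\{Z_i>0\}-\frac12$ changes that fold's sum by a centred variable of variance at most $m|t_l|$.

Expand $\Phi$ at zero, and note that the fold thresholds average to the full-sample threshold $t$. The pairs $\sqrt n(\hat r_a-\frac12,\ \hat r_a-R_a(S))$ then converge to iid centred normal pairs $(X_a,A_a)$, with bounded second moments. Here $A_a$ is the limit of $n^{-1/2}\sum_i(\mathbf 1\{Z_{ia}>0\}-\frac12)$, and $X_a-A_a$ is the limit of $-\sqrt n\,t/\sqrt{2\pi}$.

In the first family $\operatorname{Cov}(A_a,X_a)=1/4$. In the second it is $1/4+(k-1)/\pi$, because $\operatorname{Cov}(\mathbf 1\{Z>0\},Z)=1/\sqrt{2\pi}$. By normal regression, $\sqrt n$ times the bias tends to

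$$\frac{\operatorname{Cov}(A_1,X_1)}{\operatorname{Var}X_1}\,\mathbb E\min_aX_a .$$

The law of $X$ is common to the two families, which gives the ratio. □

## S2 PROOFS OF THEOREM 3(a) AND PROPOSITION 6

This is the usual stability argument, as in Bayle et al. (2020). For each $i$, let $S_i$ be a training set of size $n-m$ or $n$ that excludes $Z_i$. Its points are distinct members of the sample or of an independent copy. We show that

$$\mathbb E\Big|\sum_{i=1}^n\big\{\ell(S_i,Z_i,U_i)-R(S_i)-\ell_*(Z_i,U_i)+r\big\}\Big|^2=o(n).\tag{3}$$

Fix a coordinate. Let $D_i$ be the conditional mean of summand $i$ given all the $Z$'s. Given the $Z$'s, the summands are independent. Their expected conditional variances are $o(1)$ by (S2), and so is $\mathbb ED_i^2$.

Write $\mathbb E_i$ for integration over $Z_i$. Then $\mathbb E_iD_i=0$, so for $i\ne j$,

$$\mathbb ED_iD_j=\mathbb E\big[(D_i-\mathbb E_jD_i)(D_j-\mathbb E_iD_j)\big]\le4\beta_n^2$$

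by (S1). The total is at most $o(n)+4n^2\beta_n^2=o(n)$, which proves (3).

Take $S_i$ to be the complement of the fold containing $i$. With (S3), this gives

$$E_n=n^{-1/2}\sum_i\{\ell_*(Z_i,U_i)-r\}+o_{L^2}(1).$$

The leading sum is asymptotically $N(0,\Sigma)$ and has bounded fourth moments. This proves Theorem 3(a).

Next take $S_i$ to be $S$ with $Z_i$ replaced by its copy. By (S1), changing each $S_i$ back to $S$ alters the average of the summands in (3) by $O_P(\beta_n)$. Hence $\sqrt n\{\tilde r-R(S)\}$ has the same leading sum as $E_n$. This proves Proposition 6. □

## S3 PROOF OF THEOREM 3(b)

Fix $\varepsilon>0$. Constants denoted by $C$ may depend on $\varepsilon,p,\Pi$ and $K$, but not on $n$ or $k$. Write TV for total variation distance.

**A construction in the limit.** Let $\Gamma=\operatorname{diag}(p)-pp^\top$. It is nonsingular on $H$, and $M\Gamma M^\top=\Sigma$.

Let $Y=h+N(0,\Gamma)$ with $h\sim\Pi$, and draw $A\sim K(MY,\cdot)$. By admissibility, $A\sim N(0,\Sigma)$. Adding an independent normal component in the kernel of $M$ to $\Gamma M^\top\Sigma^{-1}A$ gives $\zeta\sim N(0,\Gamma)$ with $M\zeta=A$. Without changing the law of $(Y,\zeta)$, we may take $Y$ to be a measurable function of $\zeta$ and an independent $G\sim N(0,1)$.

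Let $\xi\sim N(0,\Gamma)$ be independent of these variables. Make three choices in order.

First choose a rounding map $Q:\mathbb R^d\to\mathbb R^d$, finite-valued and continuous almost everywhere, with $\mathbb P(|Q(A)-A|>\varepsilon)\le\varepsilon$.

Next choose $\eta\in(0,1)$ so small that

$$\mathbb P\big\{|M(\sqrt{1-\eta}\,\zeta+\sqrt\eta\,\xi)-A|>\varepsilon\big\}\le\varepsilon\tag{4}$$

and the laws of $(Y+\sqrt\eta\,\xi,Q(A))$ and $(Y,Q(A))$ are within $\varepsilon$ in TV. The second requirement can be met because $(Y,Q(A))$ is described by finitely many integrable densities on $H$, and normal smoothing converges in $L^1$.

Finally choose a bounded Lipschitz map $\psi:H\times\mathbb R\to H$ such that $\psi(\zeta,G)$ is close in probability to $Y-\sqrt{1-\eta}\,\zeta$. Put

$$Y^\circ=\sqrt{1-\eta}\,\zeta+\psi(\zeta,G)+\sqrt\eta\,\xi .$$

Given $(\zeta,G)$, the variables $Y^\circ$ and $Y+\sqrt\eta\,\xi$ are normal with the same covariance and nearby means. A close enough $\psi$ therefore gives

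$$\mathrm{TV}\big\{(Y^\circ,Q(A)),\,(Y,Q(A))\big\}\le2\varepsilon.\tag{5}$$

**The learners.** An observation is $Z=(B,\omega,\gamma)$ with independent parts: $B$ is Bernoulli$(\eta)$, $\omega\sim p$, and $\gamma$ is a fair sign. Let $\delta_\omega$ be the unit vector at $\omega$, and define

$$W(S')=\frac{\sqrt n}{|S'|}\sum_{i\in S'}\left(\frac{(1-B_i)(\delta_{\omega_i}-p)}{\sqrt{1-\eta}},\ \gamma_i\right).$$

The summands are bounded and centred. Write $W=W(S)$ and let $W_1\in H$ be its first component. Then $W\Rightarrow(\zeta,G)$, and

$$\mathbb E|W-W(S\setminus F_l)|^2\le C/k.\tag{6}$$

At a test point with $B=0$, the loss vector is $\omega$. At a test point with $B=1$, it is drawn by inversion of $U$ from the law

$$p+\frac{\psi(W(S'))}{\eta\sqrt n}.$$

For large $n$ every cell of this law is at least $\frac12\min_\omega p_\omega$. Learner $a$ supplies coordinate $a$ of the loss vector. The risks are

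$$R(S')=r+M\psi(W(S'))/\sqrt n.\tag{7}$$

Replacing a training point moves $W(S')$ by at most $C/\sqrt n$, so (S1) holds with $\beta_n\le C/n$. Setting $\psi=0$ defines $\ell_*$, and the probability of a mismatch in (S2) is at most $C/\sqrt n$. By (6) and (7), the expectation in (S3) is at most $C/(kn)$.

**Removing the folds.** Let $T^\circ$ be the auxiliary table obtained by using $W$ in every row in place of $W(S\setminus F_l)$. Given the $Z_i$, both $T$ and $T^\circ$ have independent rows.

For a row in fold $l$, the chi-squared divergence between its two conditional laws is at most $C|W-W(S\setminus F_l)|^2/n$. This also bounds the Kullback–Leibler divergence. Summing over rows and using (6) and Pinsker's inequality gives

$$\mathrm{TV}\big\{(T,W),\,(T^\circ,W)\big\}\le C/\sqrt k.\tag{8}$$

**Comparing cell counts.** We use the multinomial local limit theorem in the following form, which follows from Stirling's formula and Scheffé's lemma. Let $D$ be an independent uniform point of a fundamental cell of the lattice $\mathbb Z^\Omega\cap H$. Suppose $n_1/n\to s>0$, $v_n\to v$ in $H$, and $N$ is multinomial$(n_1,\,p+v_n/\sqrt n)$. Then

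$$(N-n_1p+D)/\sqrt n\to N(sv,s\Gamma)\quad\text{in TV}.\tag{9}$$

Let $N^\circ$ and $N^*$ be the vectors of cell counts of $T^\circ$ and $T^*$. Put $n_1=\sum_iB_i$ and $I_n=Q(MW_1)$. Given the $Z_i$,

$$\frac{N^\circ-np}{\sqrt n}=\sqrt{1-\eta}\,W_1+\frac{N-n_1p}{\sqrt n},\tag{10}$$

where $N$ is as in (9) with $v_n=\psi(W)/\eta$.

Use a Skorokhod representation in which $(W,n_1/n)\to(\zeta,G,\eta)$ almost surely. Then $I_n=Q(A)$ eventually. Apply (9) conditionally, together with continuity of translations in $L^1$ and bounded convergence. This shows that

$$\big((N^\circ-np+D)/\sqrt n,\ I_n\big)\to(Y^\circ,Q(A))\quad\text{in TV}.$$

For the reference table, apply (9) with $s=1$ given $h$. It shows that $(N^*-np+D)/\sqrt n\to Y$ in TV.

Almost every $x$ is a continuity point of $K$ at which $K(x,\cdot)$ gives no mass to the discontinuities of $Q$. Hence the conditional probabilities of the finitely many values of $Q(A_n^*)$ converge almost everywhere, and

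$$\big((N^*-np+D)/\sqrt n,\ Q(A_n^*)\big)\to(Y,Q(A))\quad\text{in TV}.$$

Both count vectors lie in the same translate of the lattice, so adding $D$ does not change their TV distance.

The laws of $(T^\circ,I_n)$ and $(T^*,Q(A_n^*))$ are invariant under permutations of rows. Given its counts and its second component, each table is therefore a uniformly random arrangement of rows. By (5),

$$\mathrm{TV}\big\{(T^\circ,I_n),\,(T^*,Q(A_n^*))\big\}\le2\varepsilon+o(1).\tag{11}$$

**The errors.** By (7), $E_n=\sqrt n\{\hat r(T)-r\}-M\psi(W)$, which is a function of $(T,W)$. Let $E_n^\circ$ be the same function of $(T^\circ,W)$. By (10),

$$(E_n^\circ,I_n)\Rightarrow\big(M(\sqrt{1-\eta}\,\zeta+\sqrt\eta\,\xi),\ Q(A)\big).$$

The choice of $Q$ and (4) give $\mathbb P(|E_n^\circ-I_n|\ge3\varepsilon)\le2\varepsilon+o(1)$. Since $A_n^*\Rightarrow A$, we also have $\mathbb P(|A_n^*-Q(A_n^*)|\ge2\varepsilon)\le\varepsilon+o(1)$.

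Glue maximal couplings for (8) and (11). Under the resulting coupling,

$$\mathbb P\big(T\ne T^*\ \text{ or }\ |E_n-A_n^*|>5\varepsilon\big)\le5\varepsilon+C/\sqrt{k_n}+o(1).$$

Finally let $\varepsilon=\varepsilon_n\to0$ so slowly that the remainder still vanishes, $C\le C_n$, and $C=o(\sqrt{k_n})$. Since $k_n\le n$, conditions (S1)–(S3) continue to hold. □

## S4 PROOFS OF COROLLARIES 4 AND 5

**Corollary 4.** Take $\Pi$ to be the point mass at $h$, and let $K(x,\cdot)$ be the point mass at $Mh-x$. This kernel is admissible. The fixed classifiers have error vector $X_n-Mh$, so Theorem 3(b) gives a family with the same table and the opposite errors, asymptotically.

Use the same external randomness for the method in both problems. Let $e_n$ be the scaled error of the flat score in the fixed problem. On an event of probability tending to one, the tables agree and the scaled error in the mirror is $-e_n+\delta_n$, with $|\delta_n|$ bounded by a deterministic null sequence. On that event, the method's two squared scaled errors sum to

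$$(e_n+b_n)^2+(-e_n+\delta_n+b_n)^2=2(e_n-\delta_n/2)^2+2(b_n+\delta_n/2)^2 .$$

Truncate the last square at $L$ and take expectations over the event. The two scaled mean squared errors sum to at least

$$2\mathbb Ee_n^2+2\mathbb E_{\rm fixed}\min(b_n^2,L)-o(1).$$

By the uniform integrability in Theorem 3(a), the flat score's scaled mean squared error is $\mathbb Ee_n^2+o(1)$ in each problem. Subtracting proves the claim. □

**Corollary 5.** Let $K(x,\cdot)$ be the law of $A\sim N(0,\Sigma)$ conditioned on $\arg\min A=\arg\min x$. By exchangeability, both $\arg\min X$ and $\arg\min A$ are uniform. The kernel is piecewise constant, so it is admissible.

Under this kernel, $A_{n,\hat a}^*=\min_aA_{n,a}^*$. Given $T^*$, this minimum has the law of $\min_aA_a$, whichever candidate wins. Thus $-A_{n,\hat a}^*$ is independent of $w_n(T^*)$ and is distributed as $\max_aA_a$.

Coverage is the event $-E_{n,\hat a}\le w_n(T)$. The distribution function of $\max_aA_a$ is uniformly continuous, so Theorem 3(b) gives the result. □

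## S5 THE RIDGE EXAMPLE

Write $z_a=1+\epsilon_a$, and let $\bar\epsilon_a$ be the training mean of $\epsilon_a$. Drop terms common to all candidates; they do not affect the selection and contribute $O(1/n)$ to each bias. The loss of learner $a$ is then

$$-2\rho\{\epsilon_a+(1-\rho)\bar\epsilon_a\}\qquad\text{or}\qquad2(1-\rho)\{\epsilon_a-\rho\bar\epsilon_a\}$$

in the two searches, plus multiples of $\epsilon_a\bar\epsilon_a$ and $\bar\epsilon_a^2$. The fold averages of these remainders are $O(1/n)$ in $L^2$.

After multiplication by $\sqrt n$, and up to a common positive factor, the score on fold $l$ and the full-sample risk converge to

$$\sqrt k\Big(\alpha_l+\frac\kappa{k-1}\sum_{j\ne l}\alpha_j\Big)\qquad\text{and}\qquad\frac\kappa{\sqrt k}\sum_j\alpha_j,$$

where the $\alpha_j$ are iid $N(0,I_d)$. The limits have no ties and second moments are bounded, so expectations converge too.

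Let $m_d$ be the expected maximum of $d$ independent standard normals. Since $1+\kappa>0$, the flat winner minimises $\sum_j\alpha_j$. Its expected scaled risk is $-\kappa m_d$, and the flat score has scaled bias $-m_d$.

The leave-fold-out choice for fold $l$ minimises $q\sum_{j\ne l}\alpha_j+\kappa\alpha_l$. Each coordinate of this statistic has variance $(k-1)q^2+\kappa^2$ and covariance $\sqrt k\,\kappa(1+q)$ with the score on fold $l$. By normal regression, the selected score has mean

$$-\frac{\sqrt k\,\kappa(1+q)}{\sqrt{(k-1)q^2+\kappa^2}}\,m_d .$$

Subtracting $-\kappa m_d$ and dividing by $-m_d$ gives (1).

The nested choice minimises $\sum_{j\ne l}\alpha_j$, so its score has mean $-\kappa m_d\sqrt{k/(k-1)}$. This gives the nested ratio. □
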